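# The Limits of Stagewise Training for Nonsmooth Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise objectives, such as those of AUC maximization, have quadratically many terms. The stagewise method of AlQuabeh and Abdurahimov handles them by proximal stochastic gradient steps on a growing sample, each using an independently drawn positive and negative example. We study how accurate this method can be for convex Lipschitz losses, with $n$ examples per class, a constant step size and unrestricted dimension. For geometric growth with $T$ steps, $n\lesssim T\lesssim n^2$, the best step size gives worst-case excess risk
$$\Theta\big(n^{-1/2}+\min\{\sqrt T/n,\ T^{-1/3}\}\big)\quad\text{and}\quad\Theta\big(n^{-1/2}+\min\{\sqrt T/n,\ T^{-3/10}\}\big)$$
for the averaged iterate and a uniformly random iterate, respectively. No growth schedule fixed in advance improves either rate by more than a logarithmic factor. For the last iterate under geometric growth we prove a lower bound of order $n^{-1/2}+\min\{T/n^{3/2},T^{-2/7}\}$, whose tightness remains open. In particular, the budget $n^{4/3}$ suggested for the method is statistically suboptimal on this class.

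## 1 Introduction

In AUC maximization and bipartite ranking, a model is scored on a positive and a negative example together. Visiting every pair is expensive. AlQuabeh and Abdurahimov [1] therefore start from a small sample, enlarge it geometrically, and run proximal doubly stochastic gradient descent (DSGD) on opposite pairs within each stage. By balancing a stability estimate against a convergence estimate, they also arrive at $n^{4/3}$ iterations for a sample of size $n$.

Their stated target is nonsmooth convex pairwise learning, although their analysis assumes a smooth, strongly convex loss and allows only the regularizer to be nonsmooth. We ask for the best guarantee the method can have when the loss is only convex and Lipschitz.

On a fixed sample, SGD can overfit such losses badly [12]. A growing sample helps, because new examples reveal the errors of the current model. With a pairwise loss, however, an error may be visible only on pairs whose members are *both* new, and independent sampling makes those pairs quadratically rare. As a result, the worst-case risk first rises and then falls as the budget grows (Table 1).

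**Table 1.** Worst-case excess risk for convex Lipschitz losses with the best constant step size, for $n\lesssim T\lesssim n^2$.

| Sample | Output | Excess risk | Order $n^{-1/2}$ is attained |
|---|---|---|---|
| Fixed, $T\gtrsim n\log n$ [7, 8, 12] | Averaged | $\asymp T^{-1/4}$ | at $T\asymp n^2$ |
| Geometric (ours) | Averaged | $\asymp n^{-1/2}+\min\{\sqrt T/n,T^{-1/3}\}$ | iff $T\asymp n$ or $T\gtrsim n^{3/2}$ |
| Geometric (ours) | Random | $\asymp n^{-1/2}+\min\{\sqrt T/n,T^{-3/10}\}$ | iff $T\asymp n$ or $T\gtrsim n^{5/3}$ |
| Geometric (ours) | Last | $\gtrsim n^{-1/2}+\min\{T/n^{3/2},T^{-2/7}\}$ | only if $T\asymp n$ or $T\gtrsim n^{7/4}$ |

### 1.1 Related work

Daneshmand et al. [2] and Mokhtari and Ribeiro [3] analyzed adaptive sample sizes for smooth pointwise losses. Gu et al. [4] brought the idea to smooth pairwise losses, and [1] added proximal steps and opposite sampling.

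Hardt et al. [5] bounded the generalization error of SGD with step size $\gamma$ by $O(\gamma T/n)$ for smooth convex losses. Shen et al. [6] treated the pairwise case. Bassily et al. [7] showed that nonsmoothness adds $\gamma\sqrt T$ to the stability. Pairwise versions appear in [8, 9]. In particular, Yang et al. [8] obtain excess risk $O(1/(\gamma T)+\gamma T/n+\gamma\sqrt T)$, which reaches $n^{-1/2}$ at $T\asymp n^2$. Other procedures, such as one pass over disjoint pairs, reach this rate in $n$ steps. Our lower bounds concern the stagewise method.

The closest lower bound is due to Vansover-Hager et al. [12]. They show that $\gamma\sqrt T$ is attained in the excess risk of pointwise SGD on a fixed sample. Their argument needs a long stretch of training after the whole sample has been seen, which slow growth does not provide. Our instances build on Amir et al. [11], who combined the random-subset examples of Shalev-Shwartz et al. [10] with the unstable maximum term of [7].

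For the upper bound we borrow an observation of Koren et al. [13]: steps on unseen examples give direct control of the population risk. They used it for the first $n$ steps of SGD with replacement. The exponents above require us also to exploit examples that have been seen, but only recently.

### 1.2 Contributions

For convex Lipschitz losses and constant step sizes, we prove the following.

- Lower bounds for the averaged and random iterates under every growth schedule fixed in advance.
- Upper bounds for geometric growth with a convex regularizer, matching up to constants for every $\gamma\ge1/T$. They replace the fixed-sample term $\gamma\sqrt T$ by $\gamma\min\{(T/n)^2,T^{1/3}\}$ and $\gamma\min\{(T/n)^2,T^{2/5}\}$.
- A polynomial separation, under geometric growth, between these outputs and the last iterate, which is the output used in [1].

Section 2 sets up the problem and Section 3 states the results. Section 4 builds the hard instances and Section 5 concludes. The remaining proofs are in the appendix.

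## 2 Problem Definition

We observe independent examples $x_1,\dots,x_n\sim\mathcal D_+$ and $x'_1,\dots,x'_n\sim\mathcal D_-$, where $n\ge2$. The goal is to minimize
$$R(w)=L(w)+\Omega(w),\qquad L(w)=\mathbb E_{x\sim\mathcal D_+,\,x'\sim\mathcal D_-}\,\ell(w;x,x'),\qquad w\in\mathbb R^d.$$

### 2.1 Assumptions and Notations

**Assumption 1 (Loss).** Each $\ell(\cdot;x,x')$ is convex and 1-Lipschitz in the Euclidean norm, and $\ell(0;x,x')$ is integrable. A measurable choice of subgradient $g(w;x,x')$ is fixed.

**Assumption 2 (Regularizer).** The function $\Omega:\mathbb R^d\to[0,\infty]$ is closed and convex, and $\Omega(0)=0$.

**Assumption 3 (Minimizer).** The risk $R$ has a minimizer $w^*$ with $\|w^*\|\le1$.

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$, and $w(c)$ is the $c$-th coordinate of $w$. The total number of steps is $T\ge n$, and $K=T/n$.

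## 3 Methodology

We first state the method for an arbitrary schedule. Section 3.1 gives the lower bounds, Sections 3.2 and 3.3 give the upper bounds, and Section 3.4 optimizes the step size.

> **Algorithm 1 (Stagewise DSGD).**
>
> **Input:** a step size $\gamma>0$ and deterministic integers $1\le m_1\le\dots\le m_T\le n$.
>
> 1. Set $w_1=0$.
> 2. For $t=1,\dots,T$, draw $i_t,j_t$ independently and uniformly from $[m_t]$, and set
> $$g_t=g(w_t;x_{i_t},x'_{j_t}),\qquad w_{t+1}=\operatorname{prox}_{\gamma\Omega}(w_t-\gamma g_t).$$
>
> **Output:** the average $\frac1T\sum_{t\le T}w_t$, a uniformly random one of $w_1,\dots,w_T$, or the last iterate $w_{T+1}$.

The importance weight of [1] is absorbed into $\gamma$. For the three outputs, let $\mathcal E_{\rm avg}$, $\mathcal E_{\rm rand}$ and $\mathcal E_{\rm last}$ be the supremum of $\mathbb ER(\text{output})-R(w^*)$ over all problems satisfying Assumptions 1–3, in all finite dimensions.

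### 3.1 DSGD with adaptive sample size

The following is the schedule of Algorithm 1 in [1], with growth rate $1+1/\kappa$.

**Definition 1 (Geometric schedule).** Fix $\kappa\ge1$ and an integer $\mu_1$ with $\kappa\le\mu_1\le n/2$. Put $\mu_{k+1}=\min\{n,\lceil(1+1/\kappa)\mu_k\rceil\}$. Stage $k$ consists of $\mu_k$ steps at sample size $\mu_k$. The run ends after the first stage of size $n$.

Lemma 2 in Appendix A shows that $K\asymp\kappa$. Thus geometric schedules realize every order of $T$ from $n$ to $n^2$.

For a general schedule put $\Lambda=1+\ln(m_T/m_{\lceil T/2\rceil})$. Always $\Lambda\le1+\ln n$, and Lemma 2 gives $\Lambda\lesssim1$ for geometric schedules.

**Theorem 1.** *For every schedule and every $\gamma>0$, each of $\mathcal E_{\rm avg},\mathcal E_{\rm rand},\mathcal E_{\rm last}$ is $\gtrsim\min\{1,1/(\gamma T)\}+\gamma K$. Moreover,*
$$\mathcal E_{\rm avg}\gtrsim\gamma\min\{K^2,(T/\Lambda^2)^{1/3}\},\qquad \mathcal E_{\rm rand}\gtrsim\gamma\min\{K^2,(T/\Lambda)^{2/5}\}.$$

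**Theorem 2.** *For every geometric schedule and every $\gamma>0$,*
$$\mathcal E_{\rm last}\gtrsim\frac{\min\{\gamma T,K^2\}^{3/4}}{\sqrt T}.$$

The proofs are in Appendix B. They use piecewise linear losses with $\Omega=0$, and they hold for every choice of subgradients. The two terms in the first sentence of Theorem 1 are familiar from pointwise learning [14].

**Remark 1.** The exponents have a simple interpretation. In $\tau$ steps, nonsmoothness can move the iterate a distance $\gamma\sqrt\tau$ in a direction that only pairs of new examples penalize. These pairs form a fraction of about $(1/K+\tau/T)^2$ of the draws. The error that survives is about $\gamma\min\{\sqrt\tau,(1/K+\tau/T)^{-2}\}$, and $\tau=T^{4/5}$ maximizes its order.

### 3.2 Conditional Stability

We do not use the generalization estimate of order $\gamma\sqrt T/n^2$ in [1, Proposition 1]. It fails already for $\ell=-xw$ with random signs $x$, where the expected gap on a fixed sample is $\gamma T/n$. Instead, we measure how much the iterate depends on a whole set of examples.

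Label the examples by $[n]\times\{+,-\}$. Let $I_t=[m_t]\times\{+,-\}$ be the labels available at step $t$, and put
$$\widehat L_t(w)=m_t^{-2}\sum_{i,j\le m_t}\ell(w;x_i,x'_j).$$
For the analysis only, let $B$ be a random set of labels, independent of the data and of the drawn indices. The *design* consists of $B$ and all drawn indices. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Definition 2.** For a set $H$ of labels determined by the design, $\mathbb E_H$ integrates out the examples in $H$, holding the design and the other examples fixed. Put
$$\sigma_t(H)=(\mathbb E|H\cap I_t|)^{1/2}/m_t.$$

For a fixed design, the operators $\mathbb E_H$ are orthogonal projections, and $\mathbb E_H\mathbb E_{H'}=\mathbb E_{H\cup H'}$.

**Proposition 1 (Stability).** *Let Assumptions 1 and 2 hold.*

*(a) If $H$ is determined by $B$ and the indices drawn before step $t$, then*
$$\|w_{t+1}-\mathbb E_Hw_{t+1}\|_{L^2}^2\le\|w_t-\mathbb E_Hw_t\|_{L^2}^2-2\gamma\,\mathbb E[\widehat L_t(w_t)-\widehat L_t(\mathbb E_Hw_t)]+\gamma^2.$$

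*(b) If $H$ is deterministic or equals $B$, and $N$ is the number of $s<t$ with $\sigma_s(H)>0$, then*
$$\|w_t-\mathbb E_Hw_t\|_{L^2}\le\gamma\sqrt N+\gamma\sum_{s<t}\sigma_s(H).$$

The proof is in Appendix C. The middle term in (a) is what we gain over a uniform stability bound: summed over time, it controls a gap in the population risk.

### 3.3 Convergence Analysis

Fix a geometric schedule. We define a set $A_t$ of *young* labels, with a parameter $\delta$, in one of two ways.

- **Rule I.** $A_t$ consists of all labels not drawn before step $t$, and $\delta=1/\kappa$.
- **Rule II.** $A_t$ consists of all labels with index greater than $(1-\delta)m_t$, where $1/\kappa\le\delta\le\frac12T^{-1/6}$.

Let $y_t=\mathbb E_{A_t}w_t$. Under Rule I, $y_t=w_t$.

**Proposition 2.** *Under Assumptions 1 and 2, for a geometric schedule and either rule,*
$$\frac1T\sum_{t=1}^T\mathbb E[L(y_t)-\widehat L_t(w_t)]\lesssim\gamma(\kappa+\delta^{-2}).$$

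**Theorem 3.** *For every geometric schedule and every $\gamma\ge1/T$,*
$$\mathcal E_{\rm avg}\asymp\frac1{\gamma T}+\gamma K+\gamma\min\{K^2,T^{1/3}\},\qquad \mathcal E_{\rm rand}\asymp\frac1{\gamma T}+\gamma K+\gamma\min\{K^2,T^{2/5}\}.$$

Both proofs are in Appendix D.

**Remark 2.** The last term in each bound is specific to pairwise losses. If $\ell$ does not depend on $x'$, the same argument gives $O(1/(\gamma T)+\gamma K)$ for both outputs.

### 3.4 Computational Complexity

**Theorem 4.** *For every geometric schedule,*
$$\begin{aligned}
\inf_\gamma\mathcal E_{\rm avg}&\asymp n^{-1/2}+\min\{\sqrt T/n,\ T^{-1/3}\},\\
\inf_\gamma\mathcal E_{\rm rand}&\asymp n^{-1/2}+\min\{\sqrt T/n,\ T^{-3/10}\},\\
\inf_\gamma\mathcal E_{\rm last}&\gtrsim n^{-1/2}+\min\{T/n^{3/2},\ T^{-2/7}\}.
\end{aligned}$$
*Any other schedule with the same $n$ and $T$ improves the first two rates by factors of at most $O(\log^{1/3}n)$ and $O(\log^{1/5}n)$, respectively.*

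*Proof.* For $0<\Phi\lesssim T$ and every $\gamma>0$, we have $\min\{1,1/(\gamma T)\}+\gamma\Phi\gtrsim\sqrt{\Phi/T}$. The choice $\gamma=\max\{1/T,(\Phi T)^{-1/2}\}$ makes $1/(\gamma T)+\gamma\Phi$ of this order. Theorems 1 and 3 now give the claims for the first two outputs, and the term $n^{-1/2}$ for the third.

For the remaining term put $h=\gamma T$. If $h\ge K^2$, Theorem 2 gives $K^{3/2}/\sqrt T=T/n^{3/2}$. Otherwise Theorems 1 and 2 give $\min\{1,1/h\}+h^{3/4}/\sqrt T\gtrsim T^{-2/7}$. ∎

**Remark 3.** Theorem 4 has three consequences.

1. The worst budget is $n^{6/5}$ for the average, with risk $n^{-2/5}$. It is $n^{5/4}$ for a random iterate, with risk $n^{-3/8}$. The last iterate has risk $\gtrsim n^{-1/3}$ at $T\asymp n^{7/6}$.
2. For $T\asymp n^a$ with $1<a<7/4$, the last iterate is polynomially worse than both other outputs.
3. At $T\asymp n^{4/3}$ the three expressions are $n^{-4/9}$, $n^{-2/5}$ and $n^{-8/21}$. Up to logarithms, the first two are lower bounds however the steps are divided among the stages.

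## 4 Hard Instances

### 4.1 Problem Formulation

Let $\eta=\gamma/4$ and $d=4^{n+1}T$. Fix integers $0\le d_0<T$ and $r\ge1$, and a slope $0<\lambda\le1/(8\sqrt r)$. Put
$$\alpha=\min\{\lambda,d^{-1/2}\},\qquad\xi=\tfrac12\min\{\eta\alpha,d^{-1/2}\}.$$
An example of either class is a uniformly random subset of $\{d_0+1,\dots,d\}$. Define
$$\begin{aligned}
\psi(w;x,x')&=\max_{c\in[d]}\big(\xi/c-w(c)\big)_++\alpha\sum_{c\in x\cup x'}\big(\xi-w(c)\big)_+,\\
\phi(w;x,x')&=\lambda\max_{C\subseteq x\cap x',\ |C|\le r}\ \sum_{c\in C}\big(w(c)-2\eta\lambda\big).
\end{aligned}$$
The function $\psi$, adapted from [11], raises one coordinate per step, chosen outside every example seen so far. The function $\phi$ charges for a raised coordinate only when both examples contain it.

Both functions are convex and nonnegative, and both vanish at $\xi\mathbf 1$, which has norm at most $1/2$. Their Lipschitz constants are at most $2$ and $\lambda\sqrt r$. For any $C\subseteq\{d_0+1,\dots,d\}$ with $|C|\le r$, testing the maximum with $C\cap x\cap x'$ gives
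$$\mathbb E_{x,x'}\phi(w;x,x')\ge\frac\lambda4\sum_{c\in C}\big(w(c)-2\eta\lambda\big).\tag{1}$$

### 4.2 Trajectories

Let $\mathcal G$ be the event that at least $T$ coordinates lie in none of the $2n$ training examples. The number of such coordinates dominates a binomial variable of mean $4T$, so $\Pr(\mathcal G)\ge1/2$ by Chebyshev's inequality. The event $\mathcal G$ is independent of the drawn indices.

Call a step $t>s$ *$s$-new* if $i_t\notin\{i_1,\dots,i_{s-1}\}$ and $j_t\notin\{j_1,\dots,j_{s-1}\}$.

**Lemma 1.** *Let $w_1=0$ and $w_{t+1}=w_t-\eta(a_t+\theta_tb_t)$, where $\theta_t\in[0,1]$ and $a_t,b_t$ are subgradients of $\psi,\phi$ at $(w_t;x_{i_t},x'_{j_t})$. On $\mathcal G$, all coordinates of all iterates lie in $[0,2\eta]$. Moreover, there are distinct coordinates $c_1,\dots,c_T$, with $c_s=s$ for $s\le d_0$, such that:*

*(a) $w_{s+1}(c_s)\ge\eta$. A later step $t$ lowers this coordinate by at most $\theta_t\eta\lambda$, and only if it is $s$-new.*

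*(b) If $\phi(w_t;x_{i_t},x'_{j_t})>0$, then step $t$ is $s$-new for some $s$ with $d_0<s<t$.*

*Proof.* We show inductively that every coordinate is *zero*, *marked* (equal to $\eta\alpha$), or *raised* (one of the $c_s$, with value in $[\eta\lambda,2\eta]$). Only coordinates in drawn examples get marked, and one coordinate is raised per step. On $\mathcal G$, a zero coordinate therefore exists before every step.

Nonzero coordinates exceed $\xi$. Hence $\psi$ is differentiable at $w_t$, and its gradient affects only zero coordinates. Its first term adds $\eta$ to the zero coordinate of least index, which we call $c_t$. Its second term adds $\eta\alpha$ to each zero coordinate in $x_{i_t}\cup x'_{j_t}$. The first $d_0$ coordinates are never marked, so they are raised first.

The entries of $b_t$ lie in $[0,\lambda]$. They vanish except at coordinates in $x_{i_t}\cap x'_{j_t}$ of value at least $2\eta\lambda$. Such coordinates are raised, and they remain at least $\eta\lambda$ after the step. This completes the induction.

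In particular, a nonzero coordinate never returns to zero. Since $c_s$ is zero before step $s$, it lies in no example drawn before that step. Thus, for $t>s$, the inclusion $c_s\in x_{i_t}\cap x'_{j_t}$ forces step $t$ to be $s$-new. It also forces $s>d_0$. This proves (a) and (b). ∎

## 5 Conclusions

For convex Lipschitz pairwise losses and constant step sizes, we determined the worst-case excess risk of geometric stagewise training for the averaged and random iterates. For these outputs, geometric growth is optimal among fixed schedules up to logarithmic factors. It reaches the rate $n^{-1/2}$ with a linear budget and again with a large one, but misses it in between.

For the last iterate we have proved only a lower bound. The main hard instances have exponential dimension, and our results do not cover varying step sizes or data-dependent schedules. These questions remain open.

## Appendix A: Geometric schedules

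**Lemma 2.** *A geometric schedule has the following properties.*

*(a) For $0\le a\le b$, at most $\kappa(b-a)+2b$ steps have $m_t\in[a,b]$. In particular, $t\le3\kappa m_t$ and $\sum_tm_t^{-1/2}\lesssim\sqrt{\kappa T}$.*

*(b) $\kappa n/4\le T\le3\kappa n$. Hence $\kappa^2\le2T$, and $m_t\ge n/24$ for $t\ge T/2$.*

*(c) Index $i$ is available during at least the last $\kappa(n-i)/4$ steps.*

*Proof.* We always have $\mu_{k+1}-\mu_k\le2\mu_k/\kappa$. Unless $\mu_{k+1}=n$, we also have $\mu_k\le\kappa(\mu_{k+1}-\mu_k)$.

For (a), sum the second inequality over all stages with size in $[a,b]$ except the last two, which take at most $2b$ steps. Taking $a=0$ and $b=m_t$ gives $t\le3\kappa m_t$, and the bound on the sum follows.

For (b), summing the first inequality gives $n/2\le n-\mu_1\le2T/\kappa$. The other claims follow from (a) and $\kappa\le n/2$.

For (c), the case $i\le\mu_1$ follows from (b). Otherwise let $\mu_{k-1}<i\le\mu_k$, and let $f$ be the final stage. Then
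$$n-i\le\frac2\kappa\sum_{l=k-1}^{f-1}\mu_l\le\frac2\kappa\sum_{l=k}^f\mu_l,$$
and the last sum counts the steps at which $i$ is available. ∎

## Appendix B: Lower bounds

### Proof of Theorem 1

Each $\mathcal E$ is a supremum over problems, so we may use a separate instance for each term.

**The term $\min\{1,1/(\gamma T)\}$.** In one dimension, take $\ell=\rho(1-w)_+$ with $\rho=\min\{1,1/(2\gamma T)\}$. All iterates are at most $1/2$, so every output has excess risk at least $\rho/2$.

**The term $\gamma K$.** Let $x$ be a uniformly random signed basis vector of $\mathbb R^{n^2}$, and let $\ell=\frac14\|w\|_\infty-\frac12\langle x,w\rangle$. Then $L(w)=\frac14\|w\|_\infty$.

With probability at least $1/2$, the vectors $x_1,\dots,x_n$ lie on distinct axes. In that case $X=\sum_ix_i$ satisfies $\|X\|_\infty=1$ and $\|X\|_1=n$. Subgradients of $\|\cdot\|_\infty$ have $\ell_1$ norm at most one, so each step increases $\langle X,w_t\rangle$ by at least $\gamma/4$. Since $L(w)\ge\langle X,w\rangle/(4n)$, every output has expected excess risk $\gtrsim\gamma K$.

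**Windows with few new pairs.** Fix an integer $1\le\tau\le T/8$ and put
$$q=8(1/K+\tau\Lambda/T),\qquad f_s=\Pr(i_s\notin\{i_1,\dots,i_{s-1}\}).$$
At most $n$ distinct indices are drawn, so $\sum_sf_s\le n$. Telescoping the logarithms gives
$$\sum_{s=\lceil T/2\rceil}^{T-\tau}\Big(f_s+\ln\frac{m_{s+\tau}}{m_s}\Big)\le n+\tau\Lambda=\frac{qT}8.$$
The sum has at least $3T/8$ terms, all nonnegative. So there is a deterministic set $S$ of at least $T/4$ times $s$ whose term is at most $q$.

For $s\in S$ and $s<t\le s+\tau$,
$$\Pr(i_t\notin\{i_1,\dots,i_{s-1}\})=1-\frac{m_s}{m_t}+\frac{m_s}{m_t}f_s\le q.$$
The two index sequences are independent and identically distributed, so step $t$ is $s$-new with probability at most $q^2$.

Now use the loss $\ell=(\psi+\phi)/4$ with
$$d_0=0,\qquad\lambda=\tfrac18\min\{r^{-1/2},(\tau q^2)^{-1}\}.$$
It satisfies Assumptions 1–3, and its minimum risk is zero. Lemma 1(a) gives
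$$\mathbb E[w_t(c_s)\mid\mathcal G]\ge\eta(1-\lambda\tau q^2)\ge\tfrac78\eta\qquad(s\in S,\ s<t\le s+\tau).\tag{2}$$

**The random iterate.** Take $r=\tau$. Apply (1) to $w_t$ with $C=\{c_s:s\in S,\ t-\tau\le s<t\}$ and average over $t$. Each $s\in S$ occurs $\tau$ times. Using (2), $2\lambda\le1/4$ and $\Pr(\mathcal G)\ge1/2$, we obtain
$$\mathcal E_{\rm rand}\gtrsim\eta\lambda\tau\asymp\gamma\min\{\sqrt\tau,q^{-2}\}.$$
The choice $\tau=\lfloor(T/\Lambda)^{4/5}/8\rfloor$ proves the claim if $\tau\ge1$. Otherwise the claimed bound is $O(\gamma)$ and follows from the term $\gamma K$.

**The averaged iterate.** Take $r=T$ and suppose $\tau\ge\sqrt T$. By (2) and nonnegativity, for each $s\in S$ coordinate $c_s$ of the average has conditional mean at least $\frac78\eta\tau/T$. Also $2\eta\lambda\le\frac14\eta\tau/T$. Applying (1) with $C=\{c_s:s\in S\}$ gives
$$\mathcal E_{\rm avg}\gtrsim\eta\lambda\tau\asymp\gamma\min\{\tau/\sqrt T,q^{-2}\}.$$
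The choice $\tau=\lfloor T^{5/6}\Lambda^{-2/3}/8\rfloor$ proves the claim if $\tau\ge\sqrt T$. Otherwise the claimed bound is again $O(\gamma)$. ∎

### Proof of Theorem 2

Put $h=\gamma T$. If $h<1$, Theorem 1 gives $\mathcal E_{\rm last}\gtrsim1$, which suffices. Assume $h\ge1$, and set
$$\tau=\big\lfloor\tfrac12\max\{n,T/\sqrt h\}\big\rfloor\in[1,T/2],\qquad d_0=T-\tau,\qquad r=\tau.$$

**New pairs in the final window.** An available index is drawn with probability at least $1/n$ per step. By Lemma 2(c), the expected number of positive indices not drawn during the first $d_0$ steps is at most
$$\sum_{k\ge0}\exp\big(-(\kappa k/4-\tau)_+/n\big)\lesssim(\tau+n)/\kappa.$$
The same holds for negative indices, independently. By Lemma 2(b), each step $t>d_0+1$ is therefore $(d_0+1)$-new with probability at most
$$\pi:=C_0\max\{K^{-2},h^{-1}\},$$
where $C_0$ is an absolute constant.

**The instance.** We add a scalar coordinate $v$ that acts as a clock and switches $\phi$ on only near the end. Put
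$$\rho=\min\{1,1/(2\eta T)\},\quad v^*=\eta\rho T\le\tfrac12,\quad\zeta=\tfrac1{40}\min\{1,\rho/\pi\},\quad\lambda=\zeta/\sqrt\tau,$$
and define
$$4\ell(w,v;x,x')=\psi(w;x,x')+\rho(v^*-v)_++\big(\phi(w;x,x')+\zeta(v-v^*)\big)_+.$$
This loss is convex, nonnegative and 1-Lipschitz. It vanishes at $(\xi\mathbf1,v^*)$, which lies in the unit ball.

Call step $t$ *active* if $\phi(w_t;x_{i_t},x'_{j_t})+\zeta(v_t-v^*)\ge0$. The update of $w$ has the form in Lemma 1, with $\theta_t=0$ at inactive steps. By induction, for $t\le T$,
$$v^*-v_t\ge\eta\rho(T-t+1)>0,\qquad v_{t+1}=v_t+\eta\rho-\eta\zeta\theta_t.$$

**Few steps are active.** On $\mathcal G$ we have $\phi\le2\eta\lambda\tau=2\eta\zeta\sqrt\tau$ along the trajectory. An active step therefore satisfies $T-t+1\le2\sqrt\tau/\rho$. It also has $\phi>0$, so it is $(d_0+1)$-new by Lemma 1(b). Hence the number $M$ of active steps satisfies
$$\mathbb E[M\mid\mathcal G]\le2\pi\sqrt\tau/\rho.$$

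**The final risk.** On $\mathcal G$ we have $v_{T+1}\ge v^*-\eta\zeta M$ and $w_{T+1}(c_s)\ge\eta(1-\lambda M)$. Apply (1) with $C=\{c_s:s>d_0\}$:
$$4L(w_{T+1},v_{T+1})\ge\frac{\lambda\tau\eta}4(1-2\lambda-\lambda M)-\eta\zeta^2M\ge\frac{\eta\zeta\sqrt\tau}8-\frac54\eta\zeta^2M.$$
By the choice of $\zeta$, the conditional expectation of the right side is at least $\eta\zeta\sqrt\tau/16$. Thus $\mathcal E_{\rm last}\gtrsim\gamma\zeta\sqrt\tau$.

Finally, $\rho\ge1/h$. If $h\le K^2$, then $\zeta\gtrsim1$ and $\gamma\sqrt\tau\asymp h^{3/4}/\sqrt T$. If $h>K^2$, then $\zeta\gtrsim K^2/h$ and $\tau\asymp n$, so $\gamma\zeta\sqrt\tau\gtrsim K^{3/2}/\sqrt T$. ∎

## Appendix C: Conditional stability

The proximal map is nonexpansive and fixes $0$, so the iterates are bounded. For a set $P\subseteq[m_t]^2$ determined by the design, put
$$G_P(z)=m_t^{-2}\sum_{(i,j)\in P}g(z;x_i,x'_j).$$
Let $\deg_P(a)$ be the number of pairs in $P$ that use the example with label $a$.

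**Lemma 3.** *If $\mathbb E_Hz=z$ and $\mathbb E_HX=0$, then*
$$|\mathbb E\langle G_P(z),X\rangle|\le m_t^{-2}\Big(\mathbb E\sum_{a\in H}\deg_P(a)^2\Big)^{1/2}\|X\|_{L^2}\le\sigma_t(H)\|X\|_{L^2}.$$

*Proof.* Condition on the design and on the examples outside $H$. Then $z$ is fixed. Two summands of $G_P(z)$ are independent unless their pairs share an example in $H$, and any two of the subgradients have covariance at most one. Hence
$$\mathbb E_H\|G_P(z)-\mathbb E_HG_P(z)\|^2\le m_t^{-4}\sum_{a\in H}\deg_P(a)^2.$$
Since $\mathbb E_HX=0$, we may center $G_P(z)$ and apply Cauchy–Schwarz. For the second inequality, degrees are at most $m_t$ and vanish outside $I_t$. ∎

### Proof of Proposition 1

(a) Put $Y=w_t-\gamma g_t$. The vector $\operatorname{prox}_{\gamma\Omega}(\mathbb E_HY)$ does not depend on the examples in $H$. The projection property and nonexpansiveness give
$$\begin{aligned}\|w_{t+1}-\mathbb E_Hw_{t+1}\|_{L^2}^2&\le\|Y-\mathbb E_HY\|_{L^2}^2\\&\le\|w_t-\mathbb E_Hw_t\|_{L^2}^2-2\gamma\,\mathbb E\langle g_t,w_t-\mathbb E_Hw_t\rangle+\gamma^2.\end{aligned}$$
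By convexity, the inner product is at least $\ell(w_t;x_{i_t},x'_{j_t})-\ell(\mathbb E_Hw_t;x_{i_t},x'_{j_t})$. The pair $(i_t,j_t)$ is independent of the data, $w_t$ and $\mathbb E_Hw_t$ jointly. Averaging over it proves (a).

(b) Put $\nu_s=\|w_s-\mathbb E_Hw_s\|_{L^2}$. The steps with $\sigma_s(H)=0$ form an initial segment and leave $\nu$ equal to zero. For every later step, convexity and Lemma 3 give
$$\mathbb E[\widehat L_s(w_s)-\widehat L_s(\mathbb E_Hw_s)]\ge-\sigma_s(H)\nu_s.$$
By (a), $\nu_{s+1}^2\le(\nu_s+\gamma\sigma_s(H))^2+\gamma^2$. The claim follows by induction, since $(\sqrt k+b)^2+1\le(\sqrt{k+1}+b)^2$ for $k,b\ge0$. ∎

## Appendix D: Upper bounds

### Proof of Proposition 2

Let $B$ contain each label independently with probability $1/\kappa$. Put
$$z_t=\mathbb E_{A_t\cup B}w_t=\mathbb E_By_t,\qquad\varepsilon_t=\|w_t-y_t\|_{L^2}.$$
After estimating distances, we bound $L(z_t)-\widehat L_t(w_t)$ and then $L(y_t)-L(z_t)$.

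**Step 1: distances.** We have $\sigma_t(B)=\sqrt{2/(\kappa m_t)}$. Lemma 2(a) and Proposition 1(b) give
$$\sum_t\sigma_t(B)\lesssim\sqrt T,\qquad\|y_t-z_t\|_{L^2}\le\|w_t-\mathbb E_Bw_t\|_{L^2}\lesssim\gamma\sqrt T.\tag{3}$$

Under Rule I, $\varepsilon_t=0$. Under Rule II, $\delta m_t\ge1$, so each class has between $\delta m_t$ and $2\delta m_t$ available young labels. By Lemma 2(a),
$$\text{at most }3\kappa\delta m_t\text{ steps }s\le t\text{ have }A_t\cap I_s\ne\emptyset.\tag{4}$$
At those steps $m_s\ge m_t/2$, so $\sigma_s(A_t)\le4\sqrt{\delta/m_t}$. Proposition 1(b) yields
$$\varepsilon_t\lesssim\gamma\sqrt{\kappa\delta m_t}\,(1+\delta\sqrt\kappa).\tag{5}$$
Lemma 2(b) and $\delta\le T^{-1/6}$ imply $\kappa m_t\le4T$ and $\delta^3\kappa\lesssim1$. So under either rule,
$$\varepsilon_t\lesssim\gamma\sqrt T,\qquad\sigma_t(A_t)\varepsilon_t\lesssim\gamma(1+\delta^2\kappa).\tag{6}$$

**Step 2: the population loss at $z_t$.** Write $m=m_t\ge\kappa$. Let $P$ consist of the available pairs with both labels in $B$, and let $Q=\kappa^2|P|/m^2$. The numbers of available positive and negative labels in $B$ are independent binomial variables of mean $m/\kappa$. Hence
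$$\mathbb EQ=1,\qquad\operatorname{Var}Q\le3\kappa/m,\qquad\mathbb E\sum_a\deg_P(a)^2\le4(m/\kappa)^3.$$
The set $B$ is independent of the run, and $\mathbb E_B\ell(z_t;x_i,x'_j)=L(z_t)$ for $(i,j)\in P$. Convexity gives
$$\mathbb E\widehat L_t(w_t)=\frac{\kappa^2}{m^2}\mathbb E\sum_{(i,j)\in P}\ell(w_t;x_i,x'_j)\ge\mathbb E[QL(z_t)]+\kappa^2\,\mathbb E\langle G_P(z_t),w_t-z_t\rangle.$$
By Lemma 3 with $H=A_t\cup B$, the last term is at least $-2\sqrt{\kappa/m}\,\|w_t-z_t\|_{L^2}$. Since $Q$ is independent of $w_t$,
$$\mathbb E[(Q-1)L(z_t)]=\mathbb E[(Q-1)(L(z_t)-L(w_t))]\ge-\sqrt{3\kappa/m}\,\|w_t-z_t\|_{L^2}.$$
By (3) and (6), $\|w_t-z_t\|_{L^2}\lesssim\gamma\sqrt T$. Lemma 2(a) now gives
$$\frac1T\sum_t\mathbb E[L(z_t)-\widehat L_t(w_t)]\lesssim\frac{\gamma}{\sqrt T}\sum_t\sqrt{\kappa/m_t}\lesssim\gamma\kappa.\tag{7}$$

**Step 3: young pairs control the gap between $y_t$ and $z_t$.** Both rules satisfy $A_{t+1}\subseteq A_t$. Therefore
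$$\|w_{t+1}-z_{t+1}\|_{L^2}\le\|w_{t+1}-\mathbb E_{A_t\cup B}w_{t+1}\|_{L^2}.$$
Apply Proposition 1(a) with $H=A_t\cup B$ and sum over $t$. Since $w_1=z_1$,
$$\sum_t\mathbb E[\widehat L_t(w_t)-\widehat L_t(z_t)]\le\gamma T/2.\tag{8}$$

Let $P_t$ consist of the available pairs with both labels in $A_t$, and let $P_t^c=[m_t]^2\setminus P_t$. Put
$$u_t=|P_t|/m_t^2,\qquad D_t=\mathbb E[L(y_t)-L(z_t)\mid\text{design}].$$
Jensen's inequality gives $D_t\ge0$.

Neither $y_t$ nor $z_t$ depends on the young examples. So for a pair in $P_t$, applying $\mathbb E_{A_t}$ to its losses at these points gives $L(y_t)$ and $L(z_t)$. Use the subgradient inequality at $y_t$ for pairs in $P_t$, and at $z_t$ for the others:
$$\begin{aligned}
\mathbb E[\widehat L_t(w_t)-\widehat L_t(z_t)]\ge{}&\mathbb E[u_tD_t]+\mathbb E\langle G_{P_t}(y_t)+G_{P_t^c}(z_t),\,w_t-y_t\rangle\\&+\mathbb E\langle G_{P_t^c}(z_t),\,y_t-z_t\rangle\\
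\ge{}&\mathbb E[u_tD_t]-2\sigma_t(A_t)\varepsilon_t-\sigma_t(B)\|y_t-z_t\|_{L^2}.
\end{aligned}$$
The second inequality is Lemma 3, used twice with $H=A_t$ and once with $H=B$. Together with (3), (6) and (8), this gives
$$\frac1T\sum_t\mathbb E[u_tD_t]\lesssim\gamma(1+\delta^2\kappa).\tag{9}$$

**Step 4: removing the weights.** We claim that
$$\frac1T\sum_t\mathbb ED_t\lesssim\gamma(\delta^{-2}+\kappa).\tag{10}$$
Under Rule II, $u_t\ge\delta^2$, so this follows from (9).

Under Rule I, $u_t=U_+U_-/m_t^2$, where $U_\pm$ count the available undrawn labels of each class. Suppose $m_t\ge4$. There are at least $m_t/(2\kappa)$ indices in $((1-\frac1{2\kappa})m_t,m_t]$. By Lemma 2(a), each has been available for at most $3m_t$ steps, with draw probability at most $2/m_t$ per step. It is therefore undrawn with probability at least $(1-2/m_t)^{3m_t}\ge4^{-6}$. Hence $\mathbb EU_\pm\gtrsim m_t/\kappa$.

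The events that two given indices are undrawn are negatively correlated, since $1-a-b\le(1-a)(1-b)$ for their draw probabilities $a,b$ at each step. So $\operatorname{Var}U_\pm\le\mathbb EU_\pm$. Chebyshev's inequality gives an absolute constant $c>0$ with
$$\Pr(U_\pm<cm_t/\kappa)\lesssim\kappa/m_t.\tag{11}$$
This bound is trivial when $m_t<4$. Split according to whether $u_t\ge c^2/\kappa^2$, and use Cauchy–Schwarz and (3) on the exceptional event:
$$\mathbb ED_t\lesssim\kappa^2\,\mathbb E[u_tD_t]+\sqrt{\kappa/m_t}\;\gamma\sqrt T.$$
Averaging over $t$, with (9) and Lemma 2(a), proves (10).

Adding (7) and (10) proves the proposition. ∎

### Proof of Theorem 3

The lower bounds follow from Theorem 1, since $\Lambda\lesssim1$.

For the upper bounds, write $\ell_t=\ell(\cdot;x_{i_t},x'_{j_t})$. The inclusion $(w_t-w_{t+1})/\gamma-g_t\in\partial\Omega(w_{t+1})$ and convexity give the standard inequality
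$$\begin{aligned}
\ell_t(w_t)+\Omega(w_{t+1})-\ell_t(w^*)-\Omega(w^*)&\le\langle g_t,w_t-w_{t+1}\rangle+\tfrac1\gamma\langle w_t-w_{t+1},w_{t+1}-w^*\rangle\\
&\le\frac{\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2}{2\gamma}+\frac\gamma2.
\end{aligned}$$
Sum over $t$, take expectations, and use $\Omega(w_1)=0\le\Omega(w_{T+1})$. Proposition 2 then yields
$$\frac1T\sum_t\mathbb E[L(y_t)+\Omega(w_t)]-R(w^*)\lesssim\frac1{\gamma T}+\gamma(\kappa+\delta^{-2}).\tag{12}$$

Under Rule I, $y_t=w_t$. By (12), convexity and $K\asymp\kappa$, both outputs have excess risk $\lesssim1/(\gamma T)+\gamma K^2$. This proves the bound for the random iterate if $\kappa<2T^{1/5}$, and for the average if $\kappa<2T^{1/6}$. In the remaining cases we use Rule II.

**The random iterate.** Take $\delta=\frac12T^{-1/5}$, so that $\sqrt{\delta T}\asymp\delta^{-2}\asymp T^{2/5}$. By (5), replacing $L(y_t)$ by $L(w_t)$ in (12) costs at most
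$$\max_t\varepsilon_t\lesssim\gamma\delta^{-2}(1+\delta\sqrt\kappa)\lesssim\gamma(\delta^{-2}+\kappa).$$

**The averaged iterate.** Take $\delta=\frac12T^{-1/6}$, so that $\delta\sqrt T\asymp\delta^{-2}\asymp T^{1/3}$. By convexity and Lipschitz continuity,
$$R\Big(\frac1T\sum_tw_t\Big)\le\frac1T\sum_t[L(y_t)+\Omega(w_t)]+\Big\|\frac1T\sum_t(w_t-y_t)\Big\|.$$
If $t-s\ge3\kappa\delta n$, then (4) shows that $w_s-y_s$ does not depend on the examples in $A_t$. Since $\mathbb E_{A_t}(w_t-y_t)=0$, the two differences are orthogonal in $L^2$. Each difference is thus orthogonal to all but $O(\delta T)$ of the others. By (5),
$$\Big\|\frac1T\sum_t(w_t-y_t)\Big\|_{L^2}\lesssim\sqrt\delta\,\max_t\varepsilon_t\lesssim\gamma\delta\sqrt T(1+\delta\sqrt\kappa)\lesssim\gamma(\delta^{-2}+\kappa).$$
Together with (12), this proves the theorem. ∎

**Proof of Remark 2.** Suppose $\ell$ does not depend on $x'$. Use Rule I, and in Step 3 let $P_t$ contain all available pairs whose positive label is undrawn. Inequality (9) is unchanged, but now $u_t=U_+/m_t$. By (11), the factor $\kappa^2$ in Step 4 becomes $\kappa$. The right side of (12) becomes $O(1/(\gamma T)+\gamma\kappa)$. ∎
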